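# Sparsity Adaptive Dynamic Regret via One Gaussian Integral

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Cutkosky and Paschalidis [ZCP23] proved an unconstrained dynamic regret bound that adapts to the energy of the comparator and to its sparsity on a dictionary. Their proof combines a Discrete Itô formula, an imported inequality for a confluent hypergeometric function, and an imported Fenchel conjugate estimate. We give a short, self-contained proof for the same algorithm, with slightly better constants. Once the potential is written as a mixture of exponentials, the hypergeometric inequality becomes $\cosh x\le e^{x^2/2}$, and the conjugate estimate can be replaced by $2y-y^2\le1$. The same mixture also shortens the proof of their second theorem, a gradient adaptive static regret bound.

## 1 Introduction

A forecaster facing a changing environment may know which temporal patterns are plausible, but not which of them will occur or how large they will be. The sparse coding framework of [ZCP23] collects such patterns in a dictionary and learns their coefficients online. Its algorithm takes a few lines to describe, while the proof of its guarantee is spread over three papers. Our aim is a proof about as short as the algorithm.

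The problem is *Online Linear Optimization* (OLO) on $\mathbb R^d$, with a known constant $G>0$. Round $t$ has two steps.

1. The learner chooses $x_t\in\mathbb R^d$.
2. The environment reveals $g_t\in\mathbb R^d$ with $\|g_t\|\le G$, and the learner pays $\langle g_t,x_t\rangle$.

Against an arbitrary sequence $u_{1:T}\in\mathbb R^{dT}$, the dynamic regret is

$$\mathrm{Regret}_T(u_{1:T}):=\sum_{t=1}^T\langle g_t,x_t-u_t\rangle .$$

### 1.1 Contribution

We reprove both theorems of [ZCP23] without changing their algorithms or assumptions.

- Section 2 treats the main theorem, the sparsity adaptive bound [ZCP23, Theorem 1]. The complete proof is Appendix A, which uses only calculus and Jensen's inequality. The reduction to single features is retained, and the technical ingredients are replaced as follows.

  | Task | Existing proof | This paper |
  |---|---|---|
  | Bounding the loss in one round | Discrete Itô formula and [HLPR20, Lemma 3.10] | A chord, and $\cosh x\le e^{x^2/2}$ under an integral |
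  | First round | Separate numerical check | No separate case |
  | Passing from loss to regret | Fenchel conjugate and a bound on $\mathrm{erfi}^{-1}$, from [ZCP22, Theorem 4] | Completing a square |

- Section 3 treats the gradient adaptive bound [ZCP23, Theorem 2]. The two-case verification of its key lemma is replaced by the second moment of a Gaussian. This part is not needed for the main theorem.

### 1.2 Related work

**The erfi potential.** Harvey, Liaw, Perkins and Randhawa [HLPR20] derived this potential in continuous time for the two-expert problem, and proved the discrete inequality on which [ZCP23] relies. It was brought to unconstrained OLO in [ZCP22]. That paper also observed that its second derivative is the classical parameter-free potential $V^{-1/2}e^{S^2/(2V)}$, which is our starting point. Another route to discrete inequalities of this kind, due to Davis and to Barthe and Maurey, uses stopped Brownian motion and convexity in time; see [INV17, Lemma A.4]. Our argument needs no stochastic process.

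**Mixtures of exponentials.** Integrating $e^{\eta S-\eta^2V/2}$ over $\eta$ is the classical method of mixtures [RS70], and power weights in $\eta$ have long been known to give confluent hypergeometric functions [She67]. The closest construction in online learning is Squint [KVE15], which subtracts one from the exponential so that the improper weight $1/\eta$ can be integrated. See [Luo26, Ora26] for recent variants. We use that device with the weight $1/\eta^2$ on the whole line. The resulting identity should be regarded as classical, although we are not aware of an earlier analysis of the present algorithms through it.

**Later versions of the two theorems.** A revision of [ZCP23] uses FreeGrad [MK20] as a black box. Its bound is a different statement, with a constant loss term and logarithmic factors in $T$. The gradient adaptive theorem was extended in [ZYCP24], which keeps the two-case analysis. We do not treat the extensions made there.

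**Reductions.** The remaining ideas are standard: converting a loss bound into a regret bound [MO14], adding learners [Cut19], separating direction from magnitude [CO18], and imposing a constraint through surrogate losses [Cut20]. We verify each where it is used.

### 1.3 Notation

All norms are Euclidean. We write $y_+=\max\{y,0\}$ and $\log_+y=\log\max\{y,1\}$. For probability vectors, $\mathrm{KL}(q\|\pi)=\sum_{n:q_n>0}q_n\log(q_n/\pi_n)$. Following [ZCP23], $\mathrm{erfi}(s)=\int_0^se^{w^2}dw$. Define

$$f(s)=2\int_0^s\mathrm{erfi}(w)\,dw-1,\qquad F(V,S)=\sqrt V\,f\!\left(\frac S{\sqrt{2V}}\right)\quad(V>0),\qquad F(0,0)=0 .$$

Thus $f$ is even, $f(0)=-1$ and $f''(s)=2e^{s^2}$. In particular, $f\ge-1$, and $F$ is convex in $S$.

## 2 The sparsity adaptive bound

Section 2.1 recalls the algorithm, and Section 2.2 states its guarantee. The proofs are in Appendix A.

### 2.1 Setting

A dictionary consists of $N$ nonzero features $h_{1:T,n}\in\mathbb R^{dT}$, each with a hyperparameter $\hat\varepsilon_n>0$. The blocks $h_{t,n}\in\mathbb R^d$ are revealed at the start of round $t$. They may depend on the past, and their norms are unrestricted. The following procedure is [ZCP23, Algorithm 2] with its subroutines written out.

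> **Algorithm 1** (Sparse coding, from [ZCP23]). Set $V_{0,n}=S_{0,n}=0$ for every $n$. In round $t$:
>
> 1. For every $n$, let $\delta_{t,n}=G\|h_{t,n}\|$ and $V_{t,n}=V_{t-1,n}+\delta_{t,n}^2$.
> 2. Let $\hat x_{t,n}=0$ if $\delta_{t,n}=0$. Otherwise, let
> $$\hat x_{t,n}=\hat\varepsilon_n\,\frac{F(V_{t,n},S_{t-1,n}+\delta_{t,n})-F(V_{t,n},S_{t-1,n}-\delta_{t,n})}{2\delta_{t,n}} .$$
> 3. Play $x_t=\sum_n\hat x_{t,n}h_{t,n}$, observe $g_t$, and set $S_{t,n}=S_{t-1,n}-\langle g_t,h_{t,n}\rangle$.

### 2.2 Main result

The analysis rests on one identity.

**Lemma 2.1** (Mixture form). *If $V>0$ and $S\in\mathbb R$, or if $V=S=0$, then*

$$F(V,S)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\frac{e^{-\eta^2V/2}\cosh(\eta S)-1}{\eta^2}\,d\eta.\tag{1}$$

This explains why a potential designed in continuous time also works in discrete time. Averaging over $S\pm\delta$ multiplies the first term of the numerator by $\cosh(\eta\delta)$. Increasing $V$ by $\delta^2$ multiplies it by $e^{-\eta^2\delta^2/2}$. The product of these two factors is at most one.

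**Size 1 dictionary.** For $N=1$ we drop the index $n$.

**Lemma 2.2.** *Let $N=1$ and $\varepsilon_T=\hat\varepsilon\|h_{1:T}\|$. For every $T\ge1$ and $u_{1:T}\in\mathrm{span}(h_{1:T})$, Algorithm 1 satisfies*

$$\mathrm{Regret}_T(u_{1:T})\le G\varepsilon_T+\sqrt2\,G\|u_{1:T}\|\left[\sqrt{\log_+\frac{\|u_{1:T}\|}{\sqrt2\,\varepsilon_T}}+\frac12\right].$$

**General dictionary.** Summing over the features gives the main theorem.

**Theorem 1.** *Let $T\ge1$ and $u_{1:T}\in\mathbb R^{dT}$. Choose any $u_{1:T,n}\in\mathrm{span}(h_{1:T,n})$ for $n=1,\dots,N$, and let $u_{1:T,0}=u_{1:T}-\sum_{n=1}^Nu_{1:T,n}$. Define*

$$\mathcal E_T=\sum_{n=1}^N\hat\varepsilon_n\|h_{1:T,n}\|,\quad U_T=\sum_{n=1}^N\|u_{1:T,n}\|,\quad \pi_n=\frac{\hat\varepsilon_n\|h_{1:T,n}\|}{\mathcal E_T},\quad q_n=\frac{\|u_{1:T,n}\|}{U_T}.$$

*Then Algorithm 1 satisfies*

$$\mathrm{Regret}_T(u_{1:T})\le G\mathcal E_T+\sqrt2\,GU_T\left[\sqrt{\log_+\frac{U_T}{\sqrt2\,\mathcal E_T}+\mathrm{KL}(q\|\pi)+1}+\frac12\right]+G\sum_{t=1}^T\|u_{t,0}\|,$$

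*where the middle term is zero if $U_T=0$.*

By subadditivity of the square root, the right side is at most

$$G\mathcal E_T+\sqrt2\,GU_T\left[\sqrt{\log_+\frac{U_T}{\sqrt2\,\mathcal E_T}}+\sqrt{\mathrm{KL}(q\|\pi)}+\frac32\right]+G\sum_{t=1}^T\|u_{t,0}\|.$$

This is [ZCP23, Theorem 1] with $2G\mathcal E_T$ lowered to $G\mathcal E_T$, and the constant $2$ in the bracket lowered to $3/2$. Its consequences for orthogonal and redundant dictionaries therefore carry over.

## 3 The gradient adaptive static bound

The second theorem of [ZCP23] concerns a fixed comparator $u_t=u$, with regret denoted by $\mathrm{Regret}_T(u)$. In this section and Appendix B, $V_t=\sum_{i\le t}\|g_i\|^2$.

### 3.1 Setting

Fix $\varepsilon>0$. With the parameters of that theorem ($\alpha=1$, $k=2$, $z=16$), the potential on $V\ge0$, $S\ge-1$ is

$$\Phi(V,S)=\varepsilon\,\phi(V+16+2S,\,S),\qquad\text{where}\quad\phi(x,y)=\sqrt x\,f\!\left(\frac y{2\sqrt x}\right)=\frac{F(2x,y)}{\sqrt2}.$$

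> **Algorithm 2** (Algorithms 3 and 4 of [ZCP23]). Set $\tilde V_0=\tilde S_0=0$, and choose $w_1$ in the unit ball. In round $t$:
>
> 1. Let $\tilde z_t=\partial_S\Phi(\tilde V_{t-1},\tilde S_{t-1})$ and $z_t=(\tilde z_t)_+$. Play $x_t=z_tw_t$ and observe $g_t$.
> 2. Let $l_t=\langle g_t,w_t\rangle/G$. Set $\tilde l_t=l_t$ if $l_t\tilde z_t\ge l_tz_t$, and $\tilde l_t=0$ otherwise.
> 3. Set $\tilde V_t=\tilde V_{t-1}+\tilde l_t^2$ and $\tilde S_t=\tilde S_{t-1}-\tilde l_t$.
> 4. Let $w_{t+1}$ be the projection of $w_t-\sqrt{2/V_t}\,g_t$ onto the unit ball, with $w_{t+1}=w_t$ if $V_t=0$.

Step 4 is adaptive gradient descent. The source feeds it $g_t/G$, a scaling that cancels when the learning rate is computed from the gradients it receives.

### 3.2 Main result

**Theorem 2.** *Algorithm 2 is well defined, and for every $T\ge1$ and $u\in\mathbb R^d$,*

$$\mathrm{Regret}_T(u)\le\varepsilon\sqrt{V_T+2G\bar S}+\|u\|\left(\bar S+2\sqrt{2V_T}\right),$$

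*where $\bar S=8Gp^2+2p\sqrt{V_T+16G^2}$ and $p=1+\sqrt{\log(1+2\|u\|/\varepsilon)}$.*

This is exactly the bound of [ZCP23, Theorem 2].

**Sketch of the analysis.** Differentiating (1) twice along a curve cancels the weight $1/\eta^2$ and leaves a Gaussian second moment. Along the parabola $c\mapsto(V+c^2,S+c)$, the resulting formula shows that $\Phi$ is concave, which bounds the loss in one round. Along a line of fixed $V$, it shows that the slope of $\Phi$ grows quickly, which turns the loss bound into a regret bound. Appendix B gives the full proof.

## 4 Conclusion

The potential behind both theorems of [ZCP23] is a mixture of exponentials with weight $1/\eta^2$. In this form, the sparsity adaptive bound follows from elementary inequalities, and the gradient adaptive bound follows from one curvature formula. The algorithms can still evaluate the potential in closed form, since the integral appears only in the analysis.

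## Appendix

**Organization.** Appendix A proves Theorem 1 and its two lemmas. Appendix B proves Theorem 2, reusing only Lemma 2.1.

## A Detail on the sparsity adaptive bound

### A.1 The mixture form

*Proof of Lemma 2.1.* Both sides vanish at $V=S=0$, so let $V>0$. The integral converges, since its integrand is bounded near zero and is $O(\eta^{-2})$ at infinity. Both sides of (1) are even in $S$. They have the same second derivative in $S$, because

$$\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{-\eta^2V/2}\cosh(\eta S)\,d\eta=\frac{e^{S^2/(2V)}}{\sqrt V}.$$

The Gaussian factor justifies differentiating under the integral. They also agree at $S=0$, because integration by parts gives

$$\frac1{\sqrt{2\pi}}\int_{\mathbb R}\frac{e^{-\eta^2V/2}-1}{\eta^2}\,d\eta=-\frac V{\sqrt{2\pi}}\int_{\mathbb R}e^{-\eta^2V/2}\,d\eta=-\sqrt V.\qquad\square$$

### A.2 A single feature

*Proof of Lemma 2.2.* Fix a round with $\delta=\delta_t>0$, and let $F_\pm=F(V_t,S_{t-1}\pm\delta)$. The average of $\cosh(\eta(S\pm\delta))$ is $\cosh(\eta S)\cosh(\eta\delta)$, and $\cosh(\eta\delta)\le e^{\eta^2\delta^2/2}$. Hence (1) gives

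$$\tfrac12(F_++F_-)\le F(V_{t-1},S_{t-1}).$$

The increment $c=-\langle g_t,h_t\rangle$ lies in $[-\delta,\delta]$. A convex function lies below its chord, so

$$F(V_t,S_t)\le\frac{F_++F_-}2+c\,\frac{F_+-F_-}{2\delta}\le F(V_{t-1},S_{t-1})-\frac{\langle g_t,x_t\rangle}{\hat\varepsilon}.$$

Rounds with $\delta_t=0$ incur no loss and leave the state unchanged. Summing over $t$ yields $\sum_t\langle g_t,x_t\rangle\le-\hat\varepsilon F(V_T,S_T)$.

Write $u_{1:T}=\hat u\,h_{1:T}$, and set $s=|S_T|/\sqrt{2V_T}$ and $r=\|u_{1:T}\|/(\sqrt2\,\varepsilon_T)$. Since $\sqrt{V_T}=G\|h_{1:T}\|$,

$$\mathrm{Regret}_T(u_{1:T})\le\hat uS_T-\hat\varepsilon F(V_T,S_T)\le G\varepsilon_T\,[\,2rs-f(s)\,].$$

Let $a=\sqrt{\log_+r}$ and $y=(s-a)_+$. We have $f(0)=-1$, $f'(0)=0$, $f''\ge0$ everywhere, and $f''\ge2r$ on $[a,\infty)$. Integrating twice gives $f(s)\ge-1+ry^2$. Therefore

$$2rs-f(s)\le1+2ra+r(2y-y^2)\le1+2r\left(a+\tfrac12\right).$$

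Multiplying by $G\varepsilon_T$ proves the claim. $\square$

### A.3 Proof of the main result

*Proof of Theorem 1.* By linearity,

$$\mathrm{Regret}_T(u_{1:T})=\sum_{n=1}^N\sum_{t=1}^T\langle g_t,\hat x_{t,n}h_{t,n}-u_{t,n}\rangle-\sum_{t=1}^T\langle g_t,u_{t,0}\rangle .$$

The residual contributes at most $G\sum_t\|u_{t,0}\|$. Apply Lemma 2.2 to each $n$. If $U_T=0$, the double sum is at most $G\mathcal E_T$ and we are done. Otherwise, with $R=U_T/(\sqrt2\,\mathcal E_T)$, it is at most

$$G\mathcal E_T+\sqrt2\,GU_T\left[\sum_{n:q_n>0}q_n\sqrt{\log_+\frac{Rq_n}{\pi_n}}+\frac12\right].$$

For $y>0$, we have $\log_+(Ry)\le\log_+R+\log_+y\le\log_+R+\log y+1/y$. Jensen's inequality now gives

$$\sum_{n:q_n>0}q_n\sqrt{\log_+\frac{Rq_n}{\pi_n}}\le\sqrt{\sum_{n:q_n>0}q_n\left(\log_+R+\log\frac{q_n}{\pi_n}+\frac{\pi_n}{q_n}\right)}\le\sqrt{\log_+R+\mathrm{KL}(q\|\pi)+1}.\qquad\square$$

## B Detail on the gradient adaptive bound

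### B.1 Curvature of the potential

**Lemma B.1.** *For any positive $C^2$ function $x=x(y)$,*

$$\frac{d^2}{dy^2}\,\phi(x(y),y)=\frac{e^{y^2/(4x)}}{2\sqrt x}\left[\left(1-\frac{x'y}{2x}\right)^2+\frac{(x')^2}{2x}-x''\right].\tag{2}$$

*Proof.* Let $M_\eta=e^{\eta y-\eta^2x(y)}$. By (1),

$$\phi(x(y),y)=\frac1{2\sqrt\pi}\int_{\mathbb R}\frac{\frac12(M_\eta+M_{-\eta})-1}{\eta^2}\,d\eta .$$

The first two $y$-derivatives of the integrand are bounded near $\eta=0$ and have Gaussian tails, locally uniformly in $y$. Since $M_\eta''=\eta^2[(1-\eta x')^2-x'']M_\eta$, the left side of (2) equals

$$\frac1{2\sqrt\pi}\int_{\mathbb R}\left[(1-\eta x')^2-x''\right]M_\eta\,d\eta .$$

As a function of $\eta$, $M_\eta$ is $\sqrt{\pi/x}\,e^{y^2/(4x)}$ times the Gaussian density with mean $y/(2x)$ and variance $1/(2x)$. This gives (2). $\square$

### B.2 Analysis of the one dimensional learner

**Lemma B.2.** *Let $V\ge0$ and $S\ge-1$.*

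1. *If $|c|\le1$ and $S+c\ge-1$, then $\Phi(V+c^2,S+c)\le\Phi(V,S)+c\,\partial_S\Phi(V,S)$.*
2. *If $S\le0$, then $\partial_S\Phi(V,S)<0$.*
3. *If $r\ge0$, $p=1+\sqrt{\log(1+2r/\varepsilon)}$ and $B\ge8p^2+2p\sqrt{V+16}$, then*
$$rS-\Phi(V,S)\le rB+\varepsilon\sqrt{V+16+2B}.$$

*Proof.* On both curves used below, $y\ge-1$ and $x\ge16+2y$. Hence $x\ge14$ and $-\frac1{14}\le\frac yx\le\frac12$.

For part 1, take $y=S+c$ and $x=V+(y-S)^2+16+2y$. Then $x'=2+2c\in[0,4]$ and $x''=2$, so $x'y/(2x)\in[-\frac17,1]$. The bracket in (2) is at most

$$\left(\frac87\right)^2+\frac{16}{28}-2=-\frac6{49}<0 .$$

Thus $c\mapsto\Phi(V+c^2,S+c)$ is concave on the admissible interval, and lies below its tangent at $c=0$.

For parts 2 and 3, take $x=V+16+2y$. Let $\psi(y)=\Phi(V,y)$ and $\sigma(y)=y/(2\sqrt x)$, so that $\sigma'=(1-y/x)/(2\sqrt x)$. Equation (2) and $1-y/x\ge\frac12$ give

$$\psi''\ge\varepsilon\,\frac{e^{\sigma^2}}{2\sqrt x}\left(1-\frac yx\right)^2\ge\frac\varepsilon2\,e^{\sigma^2}\sigma'>0.\tag{3}$$

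Also, $\psi'(0)=-\varepsilon/\sqrt{V+16}\in[-\varepsilon/4,0)$. This proves part 2.

The assumption on $B$ gives $B(B-8p^2)\ge4p^2(V+16)$, which says that $\sigma(B)\ge p$. Integrating (3) over $[0,B]$,

$$\psi'(B)\ge-\frac\varepsilon4+\frac\varepsilon2\int_{p-1}^pe^{w^2}dw\ge-\frac\varepsilon4+\frac\varepsilon2\left(1+\frac{2r}\varepsilon\right)\ge r .$$

So the concave function $ry-\psi(y)$ is nonincreasing for $y\ge B$. On $[-1,B]$ it is at most $rB+\varepsilon\sqrt{V+16+2B}$, because $f\ge-1$. This proves part 3. $\square$

### B.3 Proof of the static bound

*Proof of Theorem 2.* We first check by induction that $\tilde S_t\ge-1$. If $\tilde S_{t-1}\ge0$, this follows from $|\tilde l_t|\le1$. If $-1\le\tilde S_{t-1}<0$, then $\tilde z_t<0=z_t$ by Lemma B.2(2). Step 2 of the algorithm then forces $\tilde l_t\le0$, so $\tilde S_t\ge\tilde S_{t-1}$. The algorithm is therefore well defined.

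Write $u=rv$ with $r=\|u\|$ and $\|v\|=1$. Then

$$\mathrm{Regret}_T(u)=G\sum_{t=1}^Tl_t(z_t-r)+r\sum_{t=1}^T\langle g_t,w_t-v\rangle.\tag{4}$$

For the first sum, note that $l_t(z_t-r)\le\tilde l_t(\tilde z_t-r)$. This is immediate when $l_t\tilde z_t\ge l_tz_t$. Otherwise $z_t=0$, $l_t>0$ and $\tilde l_t=0$, so it holds again.

Now telescope Lemma B.2(1) with $c=-\tilde l_t$. Then apply Lemma B.2(3) with $B=\bar S/G$, which is admissible because $\tilde V_T\le V_T/G^2$. Since $\Phi(0,0)=-4\varepsilon$,

$$\begin{aligned}\sum_{t=1}^T\tilde l_t(\tilde z_t-r)&\le-4\varepsilon+r\tilde S_T-\Phi(\tilde V_T,\tilde S_T)\\&\le-4\varepsilon+rB+\varepsilon\sqrt{\tilde V_T+16+2B}\\&\le\frac1G\left(r\bar S+\varepsilon\sqrt{V_T+2G\bar S}\right).\end{aligned}$$

For the second sum, we repeat the usual gradient descent calculation [Ora19]. Discard the initial rounds with $V_t=0$, which contribute nothing, and let $\gamma_t=\sqrt{2/V_t}$. Projection does not increase the distance to $v$, so

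$$\langle g_t,w_t-v\rangle\le\frac{\|w_t-v\|^2-\|w_{t+1}-v\|^2}{2\gamma_t}+\frac{\gamma_t}2\|g_t\|^2 .$$

The first terms sum to at most $2/\gamma_T=\sqrt{2V_T}$, since $\gamma_t$ is nonincreasing and $\|w_t-v\|\le2$. The second terms also sum to at most $\sqrt{2V_T}$, since $\|g_t\|^2/\sqrt{V_t}\le2(\sqrt{V_t}-\sqrt{V_{t-1}})$. Substituting the bounds on both sums into (4) completes the proof. $\square$
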